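# The Matrix-Polar Spectral Gradient Flow Across Rank Changes: Well-Posedness and Sharp Approximation Orders for Muon-Type Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper identifies the continuous-time limit of Muon-type methods on time intervals where the gradient loses rank. The limit is the inclusion $\dot W\in-\partial\|\cdot\|_*(\nabla f(W))$. It is well posed, also for nonconvex objectives, as long as the Hessian is positive on the null block of the gradient, and it follows the spectral steepest-descent direction of least curvature. The main result concerns its accuracy as a model. If at most $q$ singular values of the gradient vanish simultaneously, then smoothing, finite stepsizes, momentum, gradient noise and Newton–Schulz truncation of combined size $\delta$ move the trajectory by $O(\delta^{\alpha_q})$, where $\alpha_q=2^q/(2^{q+1}-1)$. We prove that the orders $2/3,4/7,8/15,\dots$ are all optimal. For corank one, the worst-case error of the smoothed flow is of exact order $\epsilon^{1/3}$. Even for noise-free polar descent with a constant stepsize, no order above $1/2$ is valid for all matrix sizes.

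## I. Introduction

The Muon optimizer [1] treats a block of network weights as a matrix and normalizes the singular values of its update. Applied to $\min_{W\in\mathbb R^{m\times n}}f(W)$, it takes the form

$$M_k=\beta M_{k-1}+(1-\beta)(\nabla f(W_k)+\xi_k),\qquad W_{k+1}=W_k-\eta Q_k.\tag{1}$$

Here $M_{-1}=0$, $\beta\in[0,1)$, $\xi_k$ is the gradient noise, and $Q_k$ is the polar factor $\operatorname{Polar}(M_k)$ or an approximation of it.

The polar factor is discontinuous at rank-deficient matrices. Liu, Chen, Liu and Xu [2] therefore model Muon by the smoothed flow

$$\dot W_\epsilon=-h_\epsilon(\nabla f(W_\epsilon)),\qquad h_\epsilon(G)=G(G^\top G+\epsilon I)^{-1/2}.\tag{2}$$

They show that (2) stays within $O(\epsilon)$ of the polar flow while the gradient has uniformly full rank. They ask for a model that is valid across rank changes, and for its error relative to algorithms with finite steps, noise and momentum. Rank changes are not exceptional. For the isotropic quadratic, the rank drops at time $\sigma_{\min}(W_0)$, whereas convergence takes time $\sigma_{\max}(W_0)$.

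Other continuous-time analyses leave this question open. Mustafi, Mukherjee and Sriperumbudur [3] obtain discretization errors at fixed smoothing and remove the smoothing by compactness. The gradient-flow theorem of Peyré [4] assumes a regular velocity field, and the continuum limit in [5] takes place at fixed rank. Differential inclusions are used for a reduced Muon model in [6] and for sign descent in [7].

Classical theory provides two benchmarks. For a strongly convex quadratic, the polar inclusion is a convex subgradient flow in the Hessian metric, so monotonicity gives uniqueness and approximation order $1/2$ [8], [9]. For polyhedral systems, which include sign descent on such quadratics, the order is one [10]–[12]. Order one fails for some convex potentials [13]. Stratification methods give stationarity rates for nonsmooth iterations [14], which is a different question from the distance to a given trajectory. We show that the matrix-polar flow lies strictly between the two benchmarks, and we determine where.

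The contributions are the following.

- First, we prove well-posedness across rank changes under a curvature condition on the null block of the gradient alone, and we identify the selected velocity.
- Second, we prove the approximation order $2^q/(2^{q+1}-1)$ at corank $q$. We assume neither transversality nor finitely many rank changes.
- Third, we deduce error bounds for (1) and (2). For strongly convex objectives, the perturbation bound holds uniformly in time.
- Finally, we construct quadratic objectives on which the order is attained for every $q\ge1$.

Three ideas are adapted from earlier work. Hessian-weighted distances are used for uniqueness by Mielke and Theil [15]. Maximizing projected distances with nested offsets comes from the polyhedral Skorokhod problem [10], [11]. The half-derivative estimate for the velocity in Appendix B is of the type proved by Savaré [16]. The polyhedral argument works with finitely many fixed subspaces, whereas here the subspaces form a continuum and can rotate arbitrarily fast. Lemmas 2 and 3 deal with this difficulty.

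Section II treats the feedback law and Section III the flow. Section IV gives the approximation rates, and Section V their sharpness. All proofs are in the appendices.

*Notation.* Let $d=\min\{m,n\}$. The Frobenius or Euclidean norm is $\|\cdot\|$, the spectral norm is $\|\cdot\|_2$, and the nuclear norm is $\|\cdot\|_*$. Singular values are in decreasing order. For a singular value decomposition (SVD) $Z=\sum_{i\le d}\sigma_iu_iv_i^\top$, we put $\operatorname{Polar}(Z)=\sum_{\sigma_i>0}u_iv_i^\top$. The Hessian operator of $f$ is $\mathcal H_W$. The null block and the symmetric dilation of $Z$ are

$$\mathcal N(Z)=\{D:Z^\top D=0,\ DZ^\top=0\},\qquad \mathcal T(Z)=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}.$$

The matrix absolute value of the dilation is $|\mathcal T(Z)|=\operatorname{diag}((ZZ^\top)^{1/2},(Z^\top Z)^{1/2})$.

We use four standard facts [17]. A Lipschitz scalar function acts on symmetric matrices as a Lipschitz map. The derivative of a $C^1$ matrix function multiplies entries, in an eigenbasis, by divided differences. Spectral projectors are Lipschitz across a uniform gap. Orthogonal projectors of equal rank satisfy $\|A-A'\|_2=\|(I-A')A\|_2$.

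## II. Set-Valued Spectral Feedback Law

The subdifferential of the nuclear norm at $Z$ is [18]

$$\begin{aligned}\mathcal P_0(Z)&=\{P:\|P\|_2\le1,\ \langle P,Z\rangle=\|Z\|_*\}\\&=\{\operatorname{Polar}(Z)+D:\ D\in\mathcal N(Z),\ \|D\|_2\le1\}.\end{aligned}\tag{3}$$

To include inexact orthogonalization, let $\mathcal P_\delta(Z)$ consist of all matrices

$$Q=\sum_{i\le d}\theta_iu_iv_i^\top,\qquad 0\le\theta_i\le1,\qquad \theta_i\sqrt{\sigma_i^2+\delta^2}\ge\sigma_i,\tag{4}$$

where $\sum\sigma_iu_iv_i^\top$ is some SVD of $Z$. These sets agree with (3) at $\delta=0$, increase with $\delta$, and satisfy $\mathcal P_\delta(cZ)=\mathcal P_{\delta/c}(Z)$ for $c>0$.

**Lemma 1.** (i) In (4), $\sigma_i(1-\theta_i)\le\delta$. Hence $\langle Z,Q\rangle\ge\|Z\|_*-d\delta$.

(ii) $h_\epsilon(Z)\in\mathcal P_{\sqrt\epsilon}(Z)$.

(iii) For $Z\ne0$, $J$ Newton–Schulz steps $Q\mapsto\frac32Q-\frac12QQ^\top Q$ started at $Z/\|Z\|$ give an element of $\mathcal P_\delta(Z)$ with $\delta=(2/3)^J\|Z\|$.

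A *frame* of rank $r$ is a pair $(A,B)$ of rank-$r$ orthogonal projectors on $\mathbb R^m$ and $\mathbb R^n$. It defines the orthogonal projections

$$\Pi D=(I-A)D(I-B),\qquad \Pi^\perp D=D-\Pi D.$$

The feedback remains strongly monotone after the block $\Pi$ is deleted, provided the frame is adapted to the *sum* of the two arguments. The arguments need not have similar singular vectors.

**Lemma 2 (Projected monotonicity).** Let $F=AFB$ have rank $r\ge1$, where $(A,B)$ is a frame of rank $r$, and put $\sigma=\sigma_r(F)$. Suppose $\|\Pi^\perp(G+Z)-F\|\le\rho$. Then, for $P\in\mathcal P_0(G)$ and $Q\in\mathcal P_\delta(Z)$,

$$\langle Z-G,\Pi^\perp(Q-P)\rangle\ge\frac{\sigma}{16}\|\Pi^\perp(Q-P)\|^2-\frac{4(\rho+2\sqrt d\,\delta)^2}{\sigma}.\tag{5}$$

Appendix A proves both lemmas.

## III. Spectral Gradient Flow Across Rank Changes

### A. Well-Posedness

We consider absolutely continuous solutions of

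$$\dot W(t)\in-\mathcal P_0(G(t)),\qquad G(t)=\nabla f(W(t)).\tag{6}$$

**Assumption 1.** The function $f$ is $C^2$ and its Hessian is locally Lipschitz.

**Assumption 2 (Null-block curvature).** Along the solution under consideration,

$$\langle D,\mathcal H_{W(t)}[D]\rangle>0\qquad\text{for all }0\ne D\in\mathcal N(G(t)),\quad 0\le t\le T.$$

Assumption 2 is vacuous at full rank and automatic for strongly convex $f$. It allows negative curvature outside the null block. Define

$$\Lambda_W[D]=\lambda(GG^\top D+DG^\top G),\qquad \mathcal S_W=\mathcal H_W+\Lambda_W.\tag{7}$$

For $\lambda>0$, the operator $\Lambda_W$ is positive semidefinite with kernel $\mathcal N(G)$. By compactness of the set of pairs $(t,D)$ with $\|D\|=1$, Assumption 2 yields $\lambda,\mu>0$ such that $\mathcal S_{W(t)}\succeq\mu I$ on $[0,T]$.

Unless stated otherwise, constants $C,c>0$ depend only on $m,n,T,\lambda,\mu$ and on bounds for $\nabla f$, the Hessian and its Lipschitz constant on the ball of radius $\sqrt d\,T+1$ about $W(0)$.

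**Theorem 1 (Well-posedness and least curvature).** Under Assumption 1, (6) has a global solution from every initial point. Suppose that a solution $W$ satisfies Assumption 2. Then every solution $W'$ with $\|W'(0)-W(0)\|\le1$ obeys

$$\sup_{t\le T}\|W'(t)-W(t)\|\le C\|W'(0)-W(0)\|.$$

In particular, $W$ is unique on $[0,T]$. For almost every $t\le T$,

$$-\dot W(t)=\operatorname*{arg\,min}_{D\in\mathcal P_0(G(t))}\langle D,\mathcal H_{W(t)}[D]\rangle.\tag{8}$$

See Appendix B-A for the proof.

**Remark 1 (Interpretation of the selected direction).** All directions in (8) have the same slope $\|G\|_*$. When the Hessian is positive definite, the flow therefore maximizes over them the local descent rate $\langle G,D\rangle^2/\langle D,\mathcal H_W[D]\rangle$ of [2]. The maximizer need not be $\operatorname{Polar}(G)$. For

$$f(W)=\tfrac12\big[W_{11}^2+(W_{22}-W_{11})^2+W_{12}^2+W_{21}^2\big],\qquad W(0)=2I,\tag{9}$$

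the solution for $t<2$ is $(2-t)I$, while $\operatorname{Polar}(G)=\operatorname{diag}(1,0)$. By uniqueness, the equation $\dot W=-\operatorname{Polar}(\nabla f(W))$ has no absolutely continuous solution from this point.

**Remark 2 (Role of the curvature condition).** Assumption 2 cannot be dropped. For $f=\frac12\|W\|^2-W_{22}^2$, both curves $\operatorname{diag}(2-t,\pm t)$ solve (6) on $[0,2]$.

### B. Motion of the Small Singular Modes

For $s>0$, define

$$K_s=(\mathcal T(G)^2+s^2I)^{1/2},\qquad \Gamma_s(t)=s\,\big\|K_s^{-1/2}\,\mathcal T(\dot G)\,K_s^{-1/2}\big\|.$$

This quantity controls the speed of $G$ in singular directions of size $O(s)$. On average, that speed is small.

**Lemma 3.** Under Assumptions 1 and 2, $\int_0^T\Gamma_s\,dt\le Cs^{1/3}$ for $0<s\le c$.

See Appendix B-B for the proof.

## IV. Approximation Rate Results

### A. General Perturbations

An absolutely continuous curve $Y$ is a *$\delta$-trajectory* if, for almost every $t$, there is a matrix $Z$ with

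$$-\dot Y(t)\in\mathcal P_\delta(Z),\qquad \|Z-\nabla f(Y(t))\|\le\delta.\tag{10}$$

The perturbation needs no regularity in time. Put

$$\alpha_q=\frac{2^q}{2^{q+1}-1},\qquad\text{so that}\quad \alpha_0=1,\ \ \alpha_1=\tfrac23,\ \ \alpha_2=\tfrac47,\ \ \alpha_3=\tfrac8{15}.$$

**Theorem 2 (Approximation order across rank changes).** Let Assumptions 1 and 2 hold, and suppose that $\operatorname{rank}G(t)\ge d-q$ on $[0,T]$, where $0\le q\le d$. Then every $\delta$-trajectory with $0<\delta\le1$ and $\|Y(0)-W(0)\|\le\delta$ satisfies

$$\sup_{t\le T}\|Y(t)-W(t)\|\le C\,\delta^{\alpha_q}.\tag{11}$$

If $q<d$, the constant also depends on a lower bound for $\underline\sigma=\min_{t\le T}\sigma_{d-q}(G(t))>0$.

The proof occupies Appendix C-A. The choice $q=d$ imposes no rank condition.

**Remark 3 (Origin of the exponent).** A disturbance of size $s_j$ tilts a singular pair of size $s_{j+1}$ and feeds the squared error at rate $s_j^2/s_{j+1}$. The displaced pair can then disturb a larger one. Balancing $q$ such stages between $s_0=\delta$ and the final error $s_q=e$ gives $s_j^2/s_{j+1}=e^2$, and hence $e=\delta^{\alpha_q}$.

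### B. Smoothed Flows and Discrete Algorithms

**Corollary 1.** Let $W$ be as in Theorem 2, and start (1) and (2) at $W(0)$.

(i) The smoothed flow satisfies $\sup_{t\le T}\|W_\epsilon(t)-W(t)\|\le C\epsilon^{\alpha_q/2}$.

(ii) Let $\eta\le T$, $\epsilon\ge0$, $Q_k\in\mathcal P_{\sqrt\epsilon}(M_k)$ and $\|\xi_k\|\le\nu$. Then

$$\max_{k\eta\le T}\|W_k-W(k\eta)\|\le C\Big(\sqrt\epsilon+\frac{\eta}{1-\beta}+\nu\Big)^{\alpha_q}.\tag{12}$$

(iii) Suppose also that $(\xi_k)$ is a martingale difference sequence, and let $0<\gamma<1$. With probability at least $1-\gamma$, (12) holds with $\nu$ replaced by $\nu\sqrt{(1-\beta)\log(2T/(\eta\gamma))}$.

Thus noise-free Muon with exact polar steps converges to (6) for every fixed $\beta$. Centered noise of fixed amplitude is allowed if, for example, $1-\beta=\eta^{2/3}$.

**Corollary 2 (Uniform-in-time bound).** Let $d\ge2$, and let $f$ be strongly convex and satisfy Assumption 1. Then $W$ reaches the minimizer in finite time. Every $\delta$-trajectory with $\delta\le1$ and $Y(0)=W(0)$ satisfies

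$$\sup_{t\ge0}\|Y(t)-W(t)\|\le C\,\delta^{2^{d-1}/(2^d-1)},$$

where $C$ depends only on $f$ and $W(0)$.

Appendices C-B and C-C prove the corollaries.

## V. Sharpness of the Approximation Orders

Call a family of quadratic problems *uniform* if their minimizer is zero, their Hessian eigenvalues lie in a fixed compact subset of $(0,\infty)$, their initial points are bounded, and $\sigma_{d-q}(G(t))\ge1/2$ on $[0,1]$. With $T=1$, a single constant in (11) and (12) serves the whole family.

**Theorem 3 (Lower bounds).** In (i) and (ii), let $\beta=0$ and $Q_k=\operatorname{Polar}(M_k)$.

(i) Let $1\le q<d$ and $\max\{m,n\}\ge d+q$. There are a uniform family of problems, indexed by $\eta$, and independent centered noises with $\|\xi_k\|\le\eta$, such that

$$\max_{k\eta\le1}\|W_k-W(k\eta)\|\ge c\,\eta^{\alpha_q}$$

with probability tending to one as $\eta\to0$.

(ii) Let $\ell\ge1$, $(m,n)=(2\ell+1,3\ell+1)$ and $q=2\ell$. There is a uniform family on which the noise-free iteration has error at least $c\,\eta^{\alpha_\ell}$ for all small $\eta$.

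(iii) For problem (9), where $q=1$, $\sup_{t\le1}\|W_\epsilon(t)-W(t)\|\ge c\,\epsilon^{1/3}$ for all small $\epsilon$.

The constructions are in Appendix D.

Part (i) shows that the exponent in (11) and (12) is optimal for every $q\ge1$. Part (iii) matches Corollary 1(i) at corank one. Since $\alpha_\ell\to1/2$, part (ii) rules out any dimension-independent order above $1/2$, even without noise or momentum.

## VI. Conclusion

Under null-block curvature, the inclusion (6) is the common limit of smoothed spectral flows and of Muon-type iterations with $\eta/(1-\beta)\to0$ and vanishing averaged noise. Its exact order of sensitivity at corank $q$ is $2^q/(2^{q+1}-1)$.

The exact orders remain undetermined for three narrower classes: nearly square matrices, the noise-free iteration at a given corank, and smoothing alone when $q\ge2$. The results do not cover the inertial scaling $1-\beta\asymp\eta$, or tuned polynomial iterations that do not converge to the polar factor.

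## References

[1] K. Jordan et al., "Muon: An optimizer for hidden layers in neural networks," 2024.

[2] J. Liu, S. Chen, J. Liu, and C. Xu, "A continuous-time analysis of smoothed matrix-polar spectral gradient flows for Muon-type optimization," arXiv:2608.01911.

[3] A. Mustafi, S. Mukherjee, and B. K. Sriperumbudur, "Move on Muon: A Hamiltonian probability gradient flow perspective of Muon optimizer," arXiv:2605.23871.

[4] G. Peyré, "Muon dynamics as a spectral Wasserstein flow," arXiv:2604.04891.

[5] X. Chen, B. Li, L. Wang, and P. Lu, "When and how does Muon precondition? The role of structured gradient noise," arXiv:2610.31728.

[6] T. Shen et al., "Towards understanding the power and limits of the Muon optimizer: A river-valley perspective," arXiv:2606.21514.

[7] V. Leplat, S. Mayorga, R. Hildebrand, and A. Gasnikov, "Norm-constrained flows and sign-based optimization: Theory and algorithms," arXiv:2508.18510.

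[8] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[9] T. Donchev and E. Farkhi, "Stability and Euler approximation of one-sided Lipschitz differential inclusions," *SIAM J. Control Optim.*, vol. 36, 1998.

[10] P. Dupuis and H. Ishii, "On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications," *Stochastics Stochastics Rep.*, vol. 35, 1991.

[11] P. Krejčí and A. Vladimirov, "Lipschitz continuity of polyhedral Skorokhod maps," *Z. Anal. Anwendungen*, vol. 20, 2001.

[12] A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani, "Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[13] A. Sharifnassab and S. J. Golestani, "When do trajectories have bounded sensitivity to cumulative perturbations?" arXiv:1905.11746.

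[14] E. Chzhen and S. Schechtman, "On convergence rates of subgradient descent on semialgebraic functions," arXiv:2604.17060.

[15] A. Mielke and F. Theil, "On rate-independent hysteresis models," *NoDEA*, vol. 11, 2004.

[16] G. Savaré, "Weak solutions and maximal regularity for abstract evolution inequalities," *Adv. Math. Sci. Appl.*, vol. 6, 1996.

[17] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[18] G. A. Watson, "Characterization of the subdifferential of some matrix norms," *Linear Algebra Appl.*, vol. 170, 1992.

[19] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.

## Appendix A. Proofs of the Feedback Properties

### A. Proof of Lemma 1

Part (i) follows from $\sigma_i(1-\theta_i)\le\sqrt{\sigma_i^2+\delta^2}-\sigma_i\le\delta$, and (ii) is immediate.

For (iii), a step maps a singular value $\theta\in[0,1]$ to $\theta(3-\theta^2)/2\in[0,1]$ and fixes $0$ and $1$. For $0<\theta<1$, it multiplies $\theta^2/(1-\theta^2)$ by

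$$\frac{(3-\theta^2)^2}{(1-\theta^2)(4-\theta^2)}\ge\frac94.$$

After $J$ steps, $\theta_i^2\ge(1-\theta_i^2)\sigma_i^2/\delta^2$, which is (4). ∎

### B. Proof of Lemma 2

First let $\delta=0$. Write $F=\sum_{i\le r}\sigma_iu_iv_i^\top$, and put

$$O=\operatorname{Polar}(F),\qquad P^\circ=\Pi^\perp P-O,\qquad Q^\circ=\Pi^\perp Q-O.$$

The matrix $P-P^\circ=O+\Pi P$ has spectral norm at most one, so (3) gives $\langle G,P^\circ\rangle\ge0$. Likewise $\langle Z,Q^\circ\rangle\ge0$. Therefore

$$\begin{aligned}\langle Z-G,Q^\circ-P^\circ\rangle&=2\langle Z,Q^\circ\rangle+2\langle G,P^\circ\rangle-\langle G+Z,P^\circ+Q^\circ\rangle\\&\ge-\langle F,P^\circ+Q^\circ\rangle-\rho(\|P^\circ\|+\|Q^\circ\|).\end{aligned}$$

Since $\Pi P^\circ=0$ and $\|P\|_2\le1$,

$$\|P^\circ\|^2\le\sum_{i\le r}\big(\|Pv_i-u_i\|^2+\|P^\top u_i-v_i\|^2\big)\le4\sum_{i\le r}(1-u_i^\top Pv_i)\le-\frac4\sigma\langle F,P^\circ\rangle.$$

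The same holds for $Q^\circ$. Hence

$$\langle Z-G,Q^\circ-P^\circ\rangle\ge\frac\sigma4(\|P^\circ\|^2+\|Q^\circ\|^2)-\rho(\|P^\circ\|+\|Q^\circ\|).\tag{A.1}$$

For $\delta>0$, use the SVD in (4) to define two $d\times n$ matrices,

$$Q'=\sum_i\sqrt{1-\theta_i^2}\,e_iv_i^\top,\qquad Z'=\sum_{\sigma_i>0}\frac{\sigma_i}{\theta_i}\sqrt{1-\theta_i^2}\,e_iv_i^\top,$$

where $e_i$ are the coordinate vectors. Then $\|Z'\|\le\sqrt d\,\delta$ and $\binom{Q}{Q'}\in\mathcal P_0\big(\binom{Z}{Z'}\big)$. Append zero rows to $G,P,F$ and apply (A.1) with $\rho+\sqrt d\,\delta$ in place of $\rho$.

The first $m$ rows of the enlarged $Q^\circ-P^\circ$ equal $\Pi^\perp(Q-P)$. The other rows contribute at most $\sqrt d\,\delta\|Q^\circ\|$ to the left side. So the left side of (5) is at least the right side of (A.1) with $\rho'=\rho+2\sqrt d\,\delta$ in place of $\rho$. Finally, use $\rho'x\le\sigma x^2/8+2\rho'^2/\sigma$ and $\|Q^\circ-P^\circ\|^2\le2\|P^\circ\|^2+2\|Q^\circ\|^2$. ∎

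## Appendix B. Proofs for the Spectral Gradient Flow

### A. Proof of Theorem 1

A bounded upper semicontinuous inclusion with nonempty compact convex values has a global solution from every point [19, Ch. 2]. This applies to (6).

Let $Y$ be a $\delta$-trajectory with $0\le\delta\le1$ and $\|Y(0)-W(0)\|\le1$. Here and in Appendix C, write

$$E=Y-W,\quad P=-\dot W,\quad Q=-\dot Y,\quad \Delta=Q-P,\quad X=Z-G,\quad \mathcal D=\langle X,\Delta\rangle.$$

The operators $\mathcal H,\Lambda,\mathcal S$ are evaluated at $W(t)$ and are Lipschitz in $t$. Put $\|D\|_{\mathcal S}^2=\langle D,\mathcal SD\rangle$. Lemma 1(i) gives $\mathcal D\ge-d\delta$. We claim that

$$\|\mathcal HE-X\|\le C(\|E\|^2+\delta),\qquad \|\Lambda\Delta\|\le C(\|E\|+\delta).\tag{B.1}$$

The first bound is Taylor's formula. For the second, let $\phi(Z)=\sum\sigma_i^2u_iv_i^\top$. This map is locally Lipschitz, because $\mathcal T(\phi(Z))=\mathcal T(Z)|\mathcal T(Z)|$. We have $\Lambda P=2\lambda\phi(G)$, while Lemma 1(i) gives

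$$\Lambda Q=\lambda(ZZ^\top Q+QZ^\top Z)+O(\|X\|)=2\lambda\phi(Z)+O(\|X\|+\delta).$$

This proves (B.1). Since $\Lambda$ is self-adjoint, it follows that

$$\langle\mathcal SE,\Delta\rangle=\mathcal D+O(\|E\|^2+\delta),\qquad \frac d{dt}\|E\|_{\mathcal S}^2\le-2\mathcal D+C(\|E\|^2+\delta).\tag{B.2}$$

With $\delta=0$, Gronwall's inequality gives the stability bound.

Now take a time at which (6) holds and $\|G\|_*$ is differentiable. For each $D\in\mathcal P_0(G(t))$, the function $\|G(\cdot)\|_*-\langle D,G(\cdot)\rangle$ has a minimum at $t$. Thus $\langle D,\dot G\rangle$ does not depend on $D$. By (3), $\mathcal HP=-\dot G$ is orthogonal to $\mathcal N(G)$. Since $D-P\in\mathcal N(G)$,

$$\langle D,\mathcal HD\rangle=\langle P,\mathcal HP\rangle+\langle D-P,\mathcal H(D-P)\rangle.$$

Assumption 2 gives (8). ∎

### B. Proof of Lemma 3

Extend $W$ to $[0,T+c]$, with $c$ so small that $\mathcal S\succeq\mu I/2$ there. This accommodates the small time shifts below.

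Put $\mathcal D(t,t')=\langle G(t)-G(t'),P(t)-P(t')\rangle$. Integrating (B.2) with $Y=W(\cdot+h)$ gives

$$\int\mathcal D(t,t+h)\,dt\le Ch^2.$$

By (3), $0\le\langle G(t),P(t)-P(t')\rangle\le\mathcal D(t,t')$. Hence

$$|\langle G(t),P(t')-P(t'')\rangle|\le\mathcal D(t,t')+\mathcal D(t,t'').$$

Consider the second difference

$$\Xi_h(t)=W(t+2h)-2W(t+h)+W(t)=\int_0^h[P(t+u)-P(t+h+u)]\,du.$$

By (B.1), $\mathcal S\,\Xi_h=G(t+2h)-2G(t+h)+G(t)+O(h^2)$. Pairing with $\Xi_h=O(h)$ yields

$$c\|\Xi_h(t)\|^2\le h^3+\sum_{i=0}^2\int_0^{2h}\mathcal D(t+ih,t+u)\,du.$$

Integration in $t$ gives $\|\Xi_h\|_{L^2}\le Ch^{3/2}$.

Let $P_h(t)=(W(t)-W(t+h))/h$. Then $P_h-P_{2h}=\Xi_h/(2h)$, and $P_h\to P$ in $L^2$ as $h\to0$. Also,

$$h\dot P_h=(P-P_h)(\cdot+h)-(P-P_h)-\Xi_h/h.$$

Dyadic summation, followed by this identity, gives

$$\|P-P_h\|_{L^2}\le Ch^{1/2},\qquad \|\dot P_h\|_{L^2}\le Ch^{-1/2}.\tag{B.3}$$

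Let $\Theta=\arctan(\mathcal T(G)/s)$. At $x=s\tan a$ and $y=s\tan b$, the divided difference of $\arctan(\cdot/s)$ is

$$\frac{a-b}{\sin(a-b)}\cdot\frac{\cos a\cos b}{s}\ \ge\ \frac{s}{\sqrt{(x^2+s^2)(y^2+s^2)}}.$$

It is also at most $1/s$. Consequently,

$$\Gamma_s^2\le s\langle\dot\Theta,\mathcal T(\dot G)\rangle,\qquad \|\dot\Theta\|^2\le s^{-1}\langle\dot\Theta,\mathcal T(\dot G)\rangle.$$

Put $\mathcal I=\int_0^T\langle\dot\Theta,\mathcal T(\dot G)\rangle\,dt$ and split $\dot G=-\mathcal H(P-P_h)-\mathcal HP_h$. Apply Cauchy–Schwarz to the first part, and integrate the second by parts using that $\Theta$ is bounded. By (B.3),

$$\mathcal I\le C\sqrt{\mathcal Ih/s}+Ch^{-1/2}.$$

The choice $h=s^{2/3}$ gives $\mathcal I\le Cs^{-1/3}$. Thus $\int_0^T\Gamma_s^2\,dt\le Cs^{2/3}$, and the lemma follows. ∎

## Appendix C. Proofs of the Approximation Rates

### A. Proof of Theorem 2

The claim is trivial for $\delta\ge c$, so let $\delta$ be small. By (B.2) and Gronwall's inequality, $\|E\|^2\le C\delta$ on $[0,T]$. We use this preliminary bound throughout. Put

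$$e=\delta^{\alpha_q},\qquad s_j=e^{\,2-2^{j-q}}\quad(0\le j\le q).$$

Then $s_0=\delta$ and $s_q=e$. For $j<q$,

$$s_j^2/s_{j+1}=e^2,\qquad s_j^{4/3}\le e^2,\qquad s_j/s_{j+1}\to0\ \text{ as }\delta\to0.\tag{C.1}$$

**Step 1: Localization.** Suppose $q<d$, and set $\sigma_{d+1}=0$. At each time, one of the gaps $\sigma_{d-p}(G)-\sigma_{d-p+1}(G)$, $0\le p\le q$, is at least $\underline\sigma/(q+1)$. Since $G$ is Lipschitz, $[0,T]$ splits into at most $C$ intervals, on each of which one such gap stays above $c$. If $q=d$, use a single interval and $p=d$.

Fix such an interval $[t_0,t_1]$ and its index $p$. It suffices to prove $\|E(t)\|\le C(\|E(t_0)\|+e)$ there. The frame $(A_*,B_*)$ of the leading $d-p$ singular vectors of $G$ is Lipschitz on this interval. It is zero if $p=d$.

**Step 2: The Lyapunov function.** For any frame, let $N$ be the $\mathcal S$-orthogonal projection of $E$ onto the range of $\Pi$, and put $\hat E=E-N$. Thus

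$$\Pi N=N,\qquad \Pi\mathcal S\hat E=0,\qquad \|\hat E\|_{\mathcal S}^2=\|E\|_{\mathcal S}^2-\|N\|_{\mathcal S}^2,\qquad \|N\|\le C\|\Pi\mathcal SE\|.\tag{C.2}$$

For a frame of rank $d-j$ with $0\le j<p$, define

$$U=2G+\mathcal H\hat E,\qquad R=U-AUB,\qquad \Psi_{A,B}=\|\hat E\|_{\mathcal S}^2+s_j^2-\|R\|^2.$$

For the leading frame, define $\Psi_*=\|\hat E_*\|_{\mathcal S}^2+s_p^2$. Let $V(t)$ be the maximum of $\Psi_*$ and all the $\Psi_{A,B}$. The maximum is attained by compactness, and $V$ is Lipschitz.

Frames of rank $d$ have $N=0$. If $p\ge1$, one of them also has $R=0$, by the SVD of $U$. Therefore

$$\|E\|_{\mathcal S}^2\le V\le\|E\|_{\mathcal S}^2+e^2.\tag{C.3}$$

We shall prove that, almost everywhere,

$$\dot V\le C\Big(V+e^2+\sum_{j<p}s_j\Gamma_{s_j}\Big).\tag{C.4}$$

Lemma 3 and (C.1) give $\int s_j\Gamma_{s_j}\,dt\le Ce^2$. So (C.3), (C.4) and Gronwall's inequality imply the theorem.

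Fix a time at which (6) and (10) hold and $V,G,\mathcal H,\mathcal S,A_*,B_*$ are differentiable. Along any differentiable curve of frames through a maximizing frame, $V-\Psi$ has a minimum at this time. Hence $\dot V=\dot\Psi$ along every such curve, and we may choose the curve.

Differentiating (C.2) along a curve of frames gives

$$\Pi^\perp\dot{\hat E}=-\Pi^\perp\Delta-\dot\Pi N,\qquad \Pi\mathcal S\dot{\hat E}=-\dot\Pi\mathcal S\hat E-\Pi\dot{\mathcal S}\hat E,\tag{C.5}$$

and therefore

$$\frac d{dt}\|\hat E\|_{\mathcal S}^2=-2\langle\mathcal S\hat E,\Pi^\perp\Delta\rangle-2\langle\dot\Pi\mathcal S\hat E,N\rangle+O(\|E\|^2).\tag{C.6}$$

**Step 3: The leading frame is maximal.** If $p<d$, apply Lemma 2 with $F=2A_*GB_*$ and $\rho=\|X\|$. Since $\sigma\ge c$, it gives $\|\Pi_*^\perp\Delta\|\le C(\|E\|+\delta)$. This also holds if $p=d$, when $\Pi_*^\perp=0$. As $\dot\Pi_*$ is bounded, (C.6) gives $\dot V\le C(\|E\|^2+\delta^2)$, which implies (C.4).

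**Step 4: Structure of any other maximizing frame.** Let the maximizer have rank $r=d-j$ with $j<p$. Write $s=s_j$ and $\Gamma=\Gamma_s$. By (C.2) and (C.3), $\|N\|+\|R\|\le Cs$. Write

$$F=AUB=\sum_{i\le r}\sigma_iu_iv_i^\top,$$

where the $u_i$ and $v_i$ are orthonormal bases of the ranges of $A$ and $B$. From (B.1),

$$G+Z=F+O(s),\qquad \mathcal S\hat E=X+\Lambda E+O(s).\tag{C.7}$$

First hold the frame constant. Then $\dot R=O(1)$, so (B.2) and (C.6) give $\dot V=-2\mathcal D+O(s)$. Thus either $\dot V\le0$, and (C.4) holds, or $\mathcal D\le Cs$. Assume the latter. Since

$$\begin{aligned}\mathcal D&=2\langle G,P\rangle+2\langle Z,Q\rangle-\langle G+Z,P+Q\rangle\\&\ge2(\|G\|_*+\|Z\|_*-\|G+Z\|_*)-2d\delta,\end{aligned}$$

we obtain $\|G\|_*+\|Z\|_*\le\sum_{i\le r}\sigma_i+Cs$.

Let $L=|\mathcal T(G)|+|\mathcal T(Z)|=\operatorname{diag}(L_1,L_2)$. The last bound says that $\operatorname{Tr}L\le2\sum\sigma_i+Cs$. On the other hand, $L\succeq\mathcal T(G+Z)$ gives

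$$u_i^\top L_1u_i+v_i^\top L_2v_i\ge2u_i^\top(G+Z)v_i\ge2\sigma_i-Cs.$$

These lower bounds exhaust the trace up to $Cs$. Since $L\succeq0$, all unit vectors $u\in\ker A$ and $v\in\ker B$ satisfy

$$u^\top L_1u\le Cs,\qquad v^\top L_2v\le Cs,\qquad\text{and}\qquad u_i^\top L_1u_i+v_i^\top L_2v_i\le2\sigma_i+Cs.\tag{C.8}$$

We combine (C.8) with two Cauchy–Schwarz inequalities, valid for all unit $u,v$:

$$\begin{aligned}|u^\top Xv|&\le(u^\top L_1u)^{1/2}(v^\top L_2v)^{1/2},\\ |u^\top\dot Gv|&\le s^{-1}\Gamma\,(s+u^\top L_1u)^{1/2}(s+v^\top L_2v)^{1/2}.\end{aligned}\tag{C.9}$$

The first follows from the SVDs of $G$ and $Z$. The second follows from $K_s\preceq L+sI$.

**Step 5: Maximality forces a gap.** Put $\varsigma=\sigma_r+s$. Delete $u_r,v_r$ from the frame, and mark the resulting objects with primes. By (C.8) and (C.9), $\|\Pi'X\|\le C\varsigma$. Since $2G=F-X+O(s)$,

$$\|(I-A')G\|+\|G(I-B')\|\le C(\|E\|+\varsigma).\tag{C.10}$$

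It follows that $\|\Pi'\Lambda E\|\le C\|E\|(\|E\|+\varsigma)\le C\varsigma$, and so $\|\Pi'\mathcal SE\|\le C\varsigma$.

If $j+1<p$, the primed frame is a competitor in the definition of $V$. By (C.2), it has $\|N'\|+\|R'\|\le C\varsigma$.

If $j+1=p$, use the leading frame as the competitor. For $p=d$, it equals the primed frame. For $p<d$,

$$\|A'-A_*\|_2=\|(I-A')A_*\|_2\le\frac{\|(I-A')G\|}{\sigma_{d-p}(G)}\le C(\|E\|+\varsigma),$$

and similarly for $B$. Hence $\|\Pi_*\mathcal SE\|\le C\varsigma$ and $\|N_*\|\le C\varsigma$.

In either case, maximality gives $s_{j+1}^2-C\varsigma^2\le s^2$. For small $\delta$, (C.1) then yields

$$\sigma_r\ge c\,s_{j+1}\ge s.\tag{C.11}$$

**Step 6: Moving the frame.** By (C.8), (C.9) and (C.11),

$$\|\Pi\dot G\|\le C\Gamma,\qquad \|(I-A)\dot Gv_i\|+\|(I-B)\dot G^\top u_i\|\le C\Gamma\sqrt{\sigma_i/s}.\tag{C.12}$$

For $D=\mathcal S\hat E$, we also have

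$$\|(I-A)Dv_i\|+\|(I-B)D^\top u_i\|\le C\sqrt{s\sigma_i}.\tag{C.13}$$

To see this, use (C.7). The term $X$ is covered by (C.9). For the term $\Lambda E$, use $\|E\|\le C\sqrt s$ and (C.8), together with $GG^\top\preceq CL_1$ and $G^\top G\preceq CL_2$.

Now rotate the frame with velocities

$$\dot u_i=\frac2{\sigma_i}(I-A)\dot Gv_i,\qquad \dot v_i=\frac2{\sigma_i}(I-B)\dot G^\top u_i.$$

These are admissible because they are orthogonal to the ranges of $A$ and $B$. Then $\dot A,\dot B,\dot\Pi$ are $O(1/\sigma_r)$. Since $\Pi D=0$,

$$\dot\Pi D=-\sum_{i\le r}\big[\dot u_iu_i^\top D(I-B)+(I-A)Dv_i\dot v_i^\top\big].$$

The factors $\sigma_i$ cancel by (C.12) and (C.13), leaving $\|\dot\Pi\mathcal S\hat E\|\le C\Gamma$.

Put $y=\|\Pi^\perp\Delta\|$. Positivity of $\mathcal S$ implies $\|D'\|\le C(\|\Pi^\perp D'\|+\|\Pi\mathcal SD'\|)$ for every $D'$. So (C.5) gives

$$\|\dot{\hat E}\|\le C(y+\Gamma+s/\sigma_r+\|E\|).$$

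The rotation was chosen so that $\dot AF+F\dot B=2(I-A)\dot GB+2A\dot G(I-B)$. Using $U=F+R$, we get

$$\dot R=\dot U-A\dot UB-\dot AUB-AU\dot B=2\Pi\dot G+O\big(\|\dot{\hat E}\|+\|E\|+s/\sigma_r\big).$$

Inserting these bounds and (C.6) into $\dot\Psi_{A,B}$ gives

$$\dot V\le-2\langle\mathcal S\hat E,\Pi^\perp\Delta\rangle+Cs\,(y+\Gamma+s/\sigma_r+\|E\|)+C\|E\|^2.$$

As in (C.10), $\|(I-A)G\|+\|G(I-B)\|\le C(\|E\|+s)$. Together with (B.1), this gives $\|\Lambda\Pi^\perp\Delta\|\le\|\Lambda\Delta\|+\|\Lambda\Pi\Delta\|\le C(\|E\|+s)$. By (C.7) and Lemma 2,

$$\langle\mathcal S\hat E,\Pi^\perp\Delta\rangle\ge\frac{\sigma_r}{16}y^2-\frac{Cs^2}{\sigma_r}-Csy-C\|E\|(\|E\|+s).$$

Young's inequality now yields

$$\dot V\le C\big(s^2/\sigma_r+s\Gamma+s^2+\|E\|^2\big).$$

By (C.1) and (C.11), $s^2/\sigma_r\le Ce^2$. This proves (C.4) and the theorem. ∎

### B. Proof of Corollary 1

All speeds are at most $\sqrt d$, so the bounds are trivial unless the perturbation is small. Part (i) follows from Lemma 1(ii).

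For (ii), let $\delta$ be the expression in parentheses in (12). Put $k_0=\lceil1/(1-\beta)\rceil$ and $\hat M_k=M_k/(1-\beta^{k+1})$. For $k\ge k_0$, we have $1-\beta^{k+1}\ge1/2$, so $Q_k\in\mathcal P_{2\sqrt\epsilon}(\hat M_k)$. Moreover,

$$\hat M_k=\sum_{i\le k}w_{ki}(\nabla f(W_i)+\xi_i),\qquad \sum_iw_{ki}=1,\qquad 0\le w_{ki}\le2(1-\beta)\beta^{k-i}.$$

Since $\|W_k-W_i\|\le\sqrt d\,\eta(k-i)$,

$$\|\hat M_k-\nabla f(W_k)\|\le\frac{C\eta}{1-\beta}+\Big\|\sum_iw_{ki}\xi_i\Big\|\le C\delta.$$

Thus the linear interpolation of the iterates is a $C\delta$-trajectory after time $k_0\eta\le2\delta$. Until that time, it is within $C\delta$ of $W$. Apply Theorem 2 from time $k_0\eta$.

For (iii), note that $\sum_iw_{ki}^2\le4(1-\beta)$. Apply the Azuma–Hoeffding inequality to each entry of $\sum_iw_{ki}\xi_i$, and take a union bound over entries and over $k\le T/\eta$. The preceding argument then applies with the smaller noise term. ∎

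### C. Proof of Corollary 2

Normalize the minimizer and the minimum to zero. Lemma 1(i) gives

$$\frac d{dt}f(Y)\le-\|\nabla f(Y)\|+C\delta.$$

By strong convexity, $\sqrt{f(Y)}$ decreases at rate at least $c$ whenever it exceeds $C\delta$. In particular, $Y$ is bounded and $\sqrt{f(Y)}\asymp\|Y\|$. The case $\delta=0$ gives finite-time convergence. With Theorem 1, it also shows that the solution map is Lipschitz on bounded sets, uniformly in time.

Set $t_0=0$, $\rho_k=\|Y(t_k)\|$ and $t_{k+1}=t_k+\rho_k/(2\sqrt d)$. Stop when $\rho_k<C_1\delta$, with $C_1$ large. Until then, $\sqrt{f(Y(t_k))}$ decreases geometrically.

On $[t_k,t_{k+1}]$, the exact solution started at $Y(t_k)$ has norm at least $\rho_k/2$. Rescale space and time by $\rho_k$. The objective becomes $\rho_k^{-2}f(\rho_k\,\cdot)$, and $Y$ becomes a $(\delta/\rho_k)$-trajectory. Theorem 2 applies with $q=d-1$ and a constant independent of $k$. The local error is therefore at most $C\rho_k^{1-\alpha}\delta^\alpha$, where $\alpha=\alpha_{d-1}<1$.

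Propagating these errors by the Lipschitz solution map and summing gives $C\delta^\alpha$. After the last $t_k$, the curve $Y$ stays within $C\delta$ of zero, and $W$ stays within $C\delta^\alpha$ of zero. ∎

## Appendix D. Proof of Theorem 3

### A. A Two-Dimensional Block

The polar factor of a $1\times2$ block is its normalization. The next lemma shows that such a block turns the amplitude of a fast oscillation into a much larger displacement.

**Lemma 4.** For every $K\ge1$ there are $C,\kappa_0>0$ with the following property. Let $0<\kappa\le\kappa_0$, let $1\le\rho\le\tau\le\kappa^2r$ with $\tau$ an integer, and put $b=\rho^2/(2r^2)$. On a window of at least $\kappa^{-2}r/b$ steps, suppose that

$$(z_{k+1},w_{k+1})=(z_k+1-b,\ w_k)-\operatorname{Polar}(z_k+\iota_k,\ w_k+v_k),\tag{D.1}$$

$$|v_k|,|w_k|\le K\rho,\qquad |\iota_k|\le K\kappa r,\qquad -K\kappa r\le z_k\le Kr.$$

Suppose that any $2\tau$ consecutive values of $v/\rho$ in the window have mean within $K\kappa$ of $\bar a$ and standard deviation within $K\kappa$ of $a\ge1/K$. Then $|z/r-a|\le C\kappa$ at the end of the window.

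*Proof.* Constants here depend only on $K$. Write $(p_k,p_k')$ for the polar factor, and divide the window into groups of $2\tau$ steps. Within a group, $z$ changes by at most $4\kappa^2r$. If $\zeta$ is the initial value of $z/r$ in a group, the argument of Polar has norm $r(|\zeta|+O(\kappa))$ throughout that group.

*Lower bound.* Suppose $\zeta\le a-C_1\kappa$, with $C_1$ large. Then also $|\zeta|\le a-C_1\kappa$ for small $\kappa$. We use $1-p_k\ge p_k'^2/2$. If $\sum|p_k'|\ge\kappa\rho$ over the group, then

$$\sum(1-p_k)\ge\frac{\kappa^2\rho^2}{4\tau}\ge\frac{2\tau b}{4\kappa^2}.$$

Otherwise $w$ varies by at most $\kappa\rho$, so $w+v$ has root mean square at least $\rho(a-O(\kappa))$. In that case,

$$\sum(1-p_k)\ge2\tau b\left(\frac{a-O(\kappa)}{|\zeta|+O(\kappa)}\right)^2\ge2\tau b(1+\kappa).$$

In both cases, $z$ increases by at least $2\tau b\kappa$ over the group. After $Cr/(\kappa b)$ steps, we therefore have $z/r\ge a-O(\kappa)$ for the rest of the window.

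*Upper bound.* From then on, $\zeta\asymp1$ and $p_k'=(1+O(\kappa))(w_k+v_k)/(r\zeta)$. Within a group, $w$ varies by $O(\kappa^2\rho)$, and its net change is

$$-\frac{2\tau}{r\zeta}\big(w+\rho\bar a+O(\kappa\rho)\big).$$

After a further $Cr/\kappa$ steps, $w+\rho\bar a=O(\kappa\rho)$ for the rest of the window. Since $1-p_k\le(w_k+v_k)^2/(2(z_k+\iota_k)^2)$,

$$\sum(1-p_k)\le2\tau b\left(\frac{a+O(\kappa)}{\zeta-O(\kappa)}\right)^2.$$

So $z$ decreases by at least $2\tau b\kappa$ whenever $\zeta\ge a+C_2\kappa$, with $C_2$ large. Another $Cr/(\kappa b)$ steps give $z/r\le a+O(\kappa)$ for the rest of the window. For small $\kappa$, all three phases fit in the window. ∎

### B. Proof of Parts (i) and (ii)

**Construction.** In part (i), put $\ell=q$. Fix $\kappa$ small, depending only on $\ell$. Constants in $O(\kappa)$ below depend only on $\ell$. Let $r_0=1$, let $r_1$ be large, and define for $j\ge1$

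$$b_j=\frac{r_{j-1}^2}{2r_j^2},\qquad \tau_j=\lceil\kappa^{-3}r_j/b_j\rceil,\qquad r_{j+1}=\kappa^{-2}\tau_j.$$

For this fixed $\kappa$, induction gives $r_j\asymp r_1^{2^j-1}$ and $\tau_j\asymp r_1^{2^{j+1}-1}$. Choose $r_1$ so that $c\le\eta\tau_\ell\le1$. Then

$$\eta r_\ell\asymp\eta^{\alpha_\ell}.\tag{D.2}$$

Use a block-diagonal pattern with one scalar block $\omega$ and $\ell$ blocks of size $1\times2$. In part (ii), add $\ell$ further scalar blocks. Define coordinates $x=((z_j,w_j)_j,(c_i)_i)$ by writing the row blocks and the further scalar blocks as

$$\big(z_j+(1-b_j)\omega,\ w_j\big)\qquad\text{and}\qquad c_i-\omega/\tau_i.$$

Put $z_0=\sum_i2^{1-i}c_i$, and let $W_{\rm off}$ collect the entries outside the pattern. Take

$$f=\frac12\omega^2+\frac12\sum_ic_i^2+\frac12\sum_{j=1}^{\ell}\kappa^j\big[z_j^2+(w_j+z_{j-1})^2\big]+\frac12\|W_{\rm off}\|^2.$$

In part (i), the sums involving $c_i$ are empty. The Hessian eigenvalues are bounded above and below independently of $\eta$.

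Start at $\omega=2$, $x=0$, $W_{\rm off}=0$. On $[0,1]$, the solution of (6) is $\omega=2-t$, $x=0$. Indeed, its gradient has the single nonzero entry $2-t$, and every velocity block has norm at most one. So the family is uniform. The larger sizes in (i) are obtained by adding decoupled diagonal entries started at $2$, adding zero columns, and transposing if necessary.

The iterates remain block diagonal, and Polar acts blockwise. The bounds below give $x=O(\eta r_\ell)=o(1)$, so $\omega$ decreases by exactly $\eta$ at each step with $k\eta\le1$. From now on, measure $x$ in units of $\eta$. Row block $j$ then obeys (D.1) with

$$b=b_j,\qquad v=z_{j-1},\qquad \iota=\kappa(w_{j+1}+z_j),$$

where $\iota=0$ for $j=\ell$. The scalar blocks obey

$$c_i(k+1)=c_i(k)-1/\tau_i-\operatorname{sign}\big(c_i+\kappa2^{1-i}(w_1+z_0)\big).$$

For now, use $\operatorname{sign}(0)=1$.

Define square waves and amplitudes by

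$$\psi_i(k)=(-1)^{\lfloor k/\tau_i\rfloor},\qquad a_j(k)=\Big|\sum_{i=j}^{\ell}2^{-i}\psi_i(k)\Big|.$$

The first term of the sum dominates the others, so

$$a_j=2^{-j}+\psi_j\sum_{i>j}2^{-i}\psi_i\ \ge\ 2^{-\ell}.\tag{D.3}$$

In part (i), let $\xi_k$ have the single nonzero entry $\kappa\eta\,\chi_ka_1(k)$ in the position of $w_1$, where the $\chi_k$ are independent uniform signs. Its effect is to replace the input $z_0$ by $\chi_ka_1(k)$.

**Uniform bounds.** Put $K_j=3\cdot4^j$. Simultaneous induction on $k$ gives

$$|c_i|\le\tfrac32,\qquad |z_0|\le3,\qquad |w_j|\le K_{j-1}r_{j-1}+1,\qquad -3\kappa K_jr_j-1\le z_j\le K_jr_j.$$

The induction step uses the following facts.

- The perturbation inside the sign is at most $9\kappa$. This preserves the bounds on $c_i$ and $z_0$.
- The variable $w_j$ moves in the direction of $-z_{j-1}$ by at most one.
- We have $|w_j+z_{j-1}|\le3K_{j-1}r_{j-1}$ and $|\iota|\le3\kappa K_jr_j$. The increment of $z_j$ lies in $[-1,2]$. It is positive if $z_j+\iota\le0$, and nonpositive if $z_j+\iota\ge3K_{j-1}r_j$.

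Thus the size hypotheses of Lemma 4 hold for block $j$ with $\rho=r_{j-1}$, $r=r_j$, and $K$ depending only on $\ell$.

**Propagation through the blocks.** We claim that there are constants $C_j$, depending only on $\ell$, such that for $k\le\tau_\ell$,

$$\frac{z_j(k)}{r_j}=a_j(k)+O(\kappa)\quad\text{whenever }\operatorname{dist}(k/\tau_i,\mathbb Z)\ge C_j\kappa\text{ for all }i\ge j.\tag{D.4}$$

For each $j$, we apply Lemma 4 on the $\lceil\kappa\tau_j\rceil$ steps preceding $k$. If $C_j$ is large, the waves $\psi_i$ with $i\ge j$ are constant on this window.

For $j=1$ in part (i), take $\tau=\lfloor\kappa^2r_1\rfloor$. By Hoeffding's inequality, every group of $2\tau$ consecutive signs before time $\tau_\ell$ has mean in $[-\kappa,\kappa]$, except with probability at most $2\tau_\ell\exp(-\kappa^2\tau)=o(1)$. On this event, the input has mean $O(\kappa)$ and standard deviation $a_1+O(\kappa)$, as required.

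For $j=1$ in part (ii), note that $c_i(k)+k/\tau_i$ is an integer with the parity of $k$. Suppose $\operatorname{dist}(k/\tau_i,\mathbb Z)\ge10\kappa$. Then $|c_i(k-1)|>9\kappa$, so the preceding step used the sign of $c_i(k-1)$. It follows that $|c_i(k)|<1$, and parity gives

$$c_i(k)=\tfrac12-\{k/\tau_i\}-\tfrac12(-1)^k\psi_i(k),$$

where braces denote the fractional part. On the window, $z_0$ is therefore a constant minus $(-1)^k\sum_i2^{-i}\psi_i$, up to $O(\kappa)$. Lemma 4 applies with $\tau=1$.

Now assume (D.4) for some $j<\ell$, and take $C_{j+1}\ge C_j+2$ and $\tau=\tau_j$. In any $2\tau_j$ consecutive steps of the window, (D.4) applies at all but an $O(\kappa)$ fraction of the times. Also, $\psi_j$ takes each sign exactly half the time. By (D.3) and the uniform bounds, $z_j/r_j$ has mean $2^{-j}+O(\kappa)$ and variance $a_{j+1}^2+O(\kappa)$. Since $a_{j+1}\ge2^{-\ell}$, Lemma 4 gives (D.4) for $j+1$.

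**Conclusion.** At $k=\lfloor\tau_\ell/2\rfloor$, (D.4) gives $z_\ell(k)\ge2^{-\ell-1}r_\ell$. The exact solution has $z_\ell=0$ and the same value of $\omega$. By (D.2), the error is at least $c\,\eta^{\alpha_\ell}$.

It remains to remove the convention $\operatorname{sign}(0)=1$ in part (ii). The Hessian in $x$ is invertible. So we can translate $x(0)$ in such a way that each $\partial f/\partial c_i$ increases by the same arbitrarily small positive amount, while the row-block gradients are unchanged. Over the finite horizon, this reproduces the same steps with no zero argument of the sign. By Theorem 1, the exact solution changes by an arbitrarily small amount. ∎

### C. Proof of Part (iii)

For (9), the smoothed solution remains diagonal. Along it, put $x=W_{22}-W_{11}$, and let $g(u)=u/\sqrt{u^2+\epsilon}$. Then

$$\dot x=g(W_{11}-x)-g(x),\qquad x(0)=0,$$

and $W_{11}\ge1$ on $[0,1]$. For small $\epsilon$, and as long as $x\le\epsilon^{1/3}$,

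$$\dot x\ge1-2\epsilon-(1+\epsilon^{1/3})^{-1/2}\ge\tfrac14\epsilon^{1/3}.$$

Hence $x$ reaches $\epsilon^{1/3}/4$ by time one, whereas $x=0$ along the exact solution. ∎
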